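# The Price of Causality in Performance-Robustness Tradeoffs for Linear Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that rejects noise well may be easy to attack, and one that resists attack may reject noise poorly. We quantify this tradeoff for output feedback control of finite-dimensional linear plants satisfying rank conditions on the unit circle. Three costs bound the optimal adversarial cost of linear time-invariant controllers from below: the optimal nominal cost, the optimal robust cost, and the cost of a noncausal design. We prove that they determine it up to a factor $O(\chi^2)$, where $\chi$ is the price of causality in separating noise from attack at the sensors. The number $\chi$ does not depend on the actuators or the objective, and the hidden constant is absolute. The factor is sharp in the worst case over plants and budgets, for every pair of sensor spectra. When the two spectra have a scalar ratio, as they do with one sensor, $\log\chi$ equals a Bode-type integral up to a logarithmic correction. In particular, if the attack shares a channel with noise shaped by a scalar filter of order $n$, the worst tradeoff over all such plants and filters is $(10.30\ldots)^n$, up to factors polynomial in $n$.

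## 1 Introduction

Feedback systems must work well under ordinary noise and also tolerate disturbances that no stochastic model anticipated. These demands are served by different designs. LQG, or $\mathcal H_2$, controllers are optimal against noise but carry no robustness guarantee (Doyle, 1978). $\mathcal H_\infty$ controllers guard against the worst case but ignore the noise statistics. A designer would like to know whether one controller can do both jobs and, if not, which feature of the system is responsible.

Lee et al. (2023) studied this question for adversarially robust linear-quadratic control, in which white noise and a power-limited adversary act together. For a soft-constrained adversary, they bounded the nominal cost of robustness through controllability and observability gramians. Their bounds cover state feedback and two cases of state prediction. For output feedback they gave a synthesis procedure and examined the tradeoff numerically.

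Classical loop shaping suggests three causes of difficulty. A specification may be hard by itself, because of unstable poles, nonminimum phase zeros or delays. Two specifications may contradict each other at some frequency. Finally, they may be compatible at each frequency but require a faster transition between bands than causality allows (Bode, 1945). We show that a multivariable form of this list is complete up to absolute constants, and we determine the worst-case size of the third effect.

### 1.1 Contributions

We consider stabilizable and detectable plants that satisfy the rank conditions of Assumption 1. The noise and the attack may enter through different channels, and the adversary has a hard power constraint. Optimal costs refer to linear time-invariant (LTI) controllers.

Suppose that an $\mathcal H_2$ specification and an $\mathcal H_\infty$ specification can each be met by some stabilizing controller, and that a noncausal controller can meet both. We prove that a single stabilizing controller then meets both up to a factor $O(\chi)$ (Theorem 1). The number $\chi$ depends only on the spectra with which the noise and the attack reach the sensors. No dimension, gramian or stability radius enters the constant.

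We then show that $\chi$ cannot be replaced by a quantity of smaller order. For every pair of sensor spectra with $\chi>1$, we construct a plant and a budget whose optimal nominal and robust costs are at most one and whose noncausal cost is zero. Under Gaussian noise, every causal controller for this plant, linear or not, has adversarial cost $\Omega(\chi^2-1)$ (Theorem 2).

When the spectra have a scalar ratio, we prove that $\log\chi=\beta+O(\log(2+\beta))$, where $\beta$ is the largest Poisson-weighted mean deviation of the log-magnitude plot of the noise-to-attack ratio (Theorem 3). For noise that shares a channel with the attack and is colored by a scalar filter, this determines the worst tradeoff over all plants, up to powers of $1+\beta$, from the filter alone (Corollary 2).

### 1.2 Related Work

Mixed stochastic and worst-case objectives go back to Bernstein and Haddad (1989) and Doyle et al. (1989). For a given plant, tradeoff curves can be computed by convex optimization (Boyd and Barratt, 1991). Malik et al. (2024) solve the full-information mixed problem in the frequency domain, and Pai et al. (2026) study policy optimization for mixed control. These works concern synthesis. Integral constraints on feedback (Freudenberg and Looze, 1985) explain difficulty through necessary conditions, whereas Theorem 1 gives a sufficient one. Our quantity $\chi$ can be expressed through the stability margin of Glover and McFarlane (1989), whose relation to loop shape is discussed by Vinnicombe (2001).

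The closest results are in function theory. Kaftal et al. (1992) proved that the unweighted Nehari problem has a solution that is nearly optimal in $L^2$ and $L^\infty$ at once; see also Foias and Frazho (1992). In our terms, this concerns white noise and an attack that enter identically. The underlying property is the *K-closedness* of Hardy spaces, due to Jones (1983) and, for matrix functions, to Pisier (1992). For scalar weights, interpolation of this kind holds exactly when the logarithm of their ratio has bounded mean oscillation (Cwikel et al., 1992; Kislyakov and Xu, 1994), and the first of these papers already uses the corona theorem. Rutsky (2018) treats general function lattices.

The qualitative role of mean oscillation is therefore known. Several sensors, however, produce noncommuting matrix weights, which lattice methods do not cover. Moreover, for rational weights the whole question is the size of the constant. To our knowledge, the dimension-free two-sided estimate for matrix weights and the exact exponent in Theorem 3 are new. We borrow outer-function cutoffs from Bourgain (1984) and Kislyakov and Xu (1994), and Green's formula estimates from Wolff's proof of the corona theorem (Garnett, 2007, Chapter VIII). The constant in Proposition 1 appears in sharp conjugate function inequalities (Baernstein, 1978) and in Kalyabin's (2002) work on Sobolev extension, which corresponds to power weights.

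**Notation:** Transfer functions are written in the delay variable $\lambda$, so causal stable systems are analytic in the unit disc $\mathbb D$. An unmarked integral is an average over the unit circle $\mathbb T$. For a matrix function $X$, we write $\|X\|_\infty$ for the essential supremum of the spectral norm, $\|X\|_2^2=\int\|X\|_F^2$, and $\|X\|_1$ for the average nuclear norm. The Hardy spaces are $H^p\subset L^p$, and $RH^\infty$ consists of the real rational elements of $H^\infty$. A *unit* is a square $V$ with $V,V^{-1}\in H^\infty$. A *spectral factor* of a real rational $\Phi\succ0$ is a real rational unit $V$ with $VV^*=\Phi$. The symbols $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

## 2 Adversarially Robust Output Feedback Control

Consider the plant
$$
\begin{aligned}
x_{t+1}&=Ax_t+B_0w_t+B_1\delta_t+B_2u_t,\qquad x_0=0,\\
z_t&=C_1x_t+D_{10}w_t+D_{11}\delta_t+D_{12}u_t,\\
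y_t&=C_2x_t+D_{20}w_t+D_{21}\delta_t .
\end{aligned}\tag{1}
$$
The noise $w_t$ is i.i.d. with mean zero and identity covariance. An attack is admissible on horizon $T$ if each $\delta_t$ is a measurable function of $w_{0:t}$ and $\sum_{t<T}\|\delta_t\|^2\le T\varepsilon$ almost surely. The adversarial cost of a controller $K$ at budget $\varepsilon>0$ is
$$
\mathrm{AC}_\varepsilon(K)=\limsup_{T\to\infty}\frac1T\sup_{\delta\text{ admissible}}\mathbb E\sum_{t<T}\|z_t\|^2 .
$$
Setting $\delta=0$ defines the nominal cost $\mathrm{NC}(K)$, and setting $w=0$ defines the robust cost $\mathrm{RC}_\varepsilon(K)$. A star denotes the infimum over internally stabilizing, finite-dimensional LTI controllers.

Choose $F$ and $L$ so that $A_F=A+B_2F$ and $A_L=A+LC_2$ are stable. By the Youla parametrization (Zhou et al., 1996), the closed-loop maps from $w$ and $\delta$ to $z$ under stabilizing controllers are exactly
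$$
T_i(Q)=H_i+UQP_i,\qquad i=0,1,\qquad Q\in RH^\infty,
$$
where $H_0,H_1\in RH^\infty$ are fixed and
$$
\begin{aligned}
U&=D_{12}+\lambda(C_1+D_{12}F)(I-\lambda A_F)^{-1}B_2,\\
P_i&=D_{2i}+\lambda C_2(I-\lambda A_L)^{-1}(B_i+LD_{2i}).
\end{aligned}
$$
The observer residual is $P_0w+P_1\delta$. We call $\Phi_i=P_iP_i^*$ the *sensor spectra*.

**Assumption 1.**
- $(A,B_2,C_2)$ is stabilizable and detectable.
- $U^*U\succ0$, $\Phi_0\succ0$ and $\Phi_1\succ0$ on $\mathbb T$.

The conditions on $U$ and $\Phi_0$ follow from the assumptions of Lee et al. (2023). The condition on $\Phi_1$ says that the attack can reach every measurement direction at every frequency, however weakly. Let $V_i$ be a spectral factor of $\Phi_i$.

For a stabilizing LTI controller, $\mathrm{NC}=\|T_0\|_2^2$ and $\mathrm{RC}_\varepsilon=\varepsilon\|T_1\|_\infty^2$. Furthermore,
$$
\mathrm{NC}(K)+\mathrm{RC}_\varepsilon(K)\le \mathrm{AC}_\varepsilon(K)\le 2\big(\mathrm{NC}(K)+\mathrm{RC}_\varepsilon(K)\big).\tag{2}
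$$
The first inequality follows by using deterministic attacks, for which the cross term has mean zero. The second follows from the triangle inequality.

Write $\gamma_\star=\inf_Q\|T_1(Q)\|_\infty$, so that $\mathrm{RC}^\star_\varepsilon=\varepsilon\gamma_\star^2$. The ratio $\mathrm{AC}^\star_\varepsilon/(\mathrm{NC}^\star+\mathrm{RC}^\star_\varepsilon)$ measures the severity of the tradeoff. Indeed, when both optima are positive, (2) shows that its supremum over $\varepsilon$ is within a factor of two of the least $k$ for which one controller comes within a factor $k$ of both.

Part of the tradeoff is unrelated to causality. To isolate it, define the *static cost*
$$
\mathrm{SC}_\varepsilon=\inf_{Q\in L^\infty}\ \|T_0(Q)\|_2^2+\varepsilon\|T_1(Q)\|_\infty^2 .
$$
Once a bound on $\|T_1\|_\infty$ is fixed, this is a separate norm-constrained least squares problem at each frequency. By (2),
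$$
\mathrm{AC}^\star_\varepsilon\ \ge\ \underline{\mathrm{AC}}_\varepsilon:=\max\{\mathrm{NC}^\star+\mathrm{RC}^\star_\varepsilon,\ \mathrm{SC}_\varepsilon\}.\tag{3}
$$
We now determine how far (3) can be from equality.

## 3 Performance-Robustness Tradeoff Bounds: Output Feedback

Suppose we observe the sum of two independent signals with spectra $\Phi_0$ and $s^2\Phi_1$, where $s>0$, and estimate the first with a filter $\phi$. The error spectrum is
$$
\mathcal E_s(\phi)=(I-\phi)\Phi_0(I-\phi)^*+s^2\phi\Phi_1\phi^* .
$$
Completing the square gives
$$
\mathcal E_s(\phi)=\mathcal E_s^\circ+(\phi-\phi_s^\circ)(\Phi_0+s^2\Phi_1)(\phi-\phi_s^\circ)^*,\tag{4}
$$
where $\phi_s^\circ=\Phi_0(\Phi_0+s^2\Phi_1)^{-1}$ is the noncausal Wiener filter and $\mathcal E_s^\circ=(\Phi_0^{-1}+s^{-2}\Phi_1^{-1})^{-1}$ is its error spectrum.

**Definition 1.** Let $\chi(s)$ be the least $k\ge1$ for which some $\phi\in H^\infty$ satisfies $\mathcal E_s(\phi)\preceq k^2\mathcal E_s^\circ$ almost everywhere. The *price of causality* is $\chi=\sup_{s>0}\chi(s)$.

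Let $N_s$ and $M_s$ be spectral factors of $\mathcal E^\circ_s$ and $\Phi_0+s^2\Phi_1$, and put $R_s=N_s^{-1}\phi_s^\circ M_s$. Then (4) gives
$$
\chi(s)^2=1+\operatorname{dist}_\infty(R_s,H^\infty)^2 .\tag{5}
$$
The distance is attained and equals the Hankel norm of the rational function $R_s$, so standard state-space methods compute it. Equivalently, $1/\chi(s)$ is the optimal normalized coprime factor margin of the noise-to-attack ratio $s^{-1}V_1^{-1}V_0$, although we will not use this.

Rescaling either spectrum leaves $\chi$ unchanged. So does replacing both $\Phi_i$ by $V\Phi_iV^*$ for a unit $V$, and hence $\chi$ does not depend on $L$. We have $\chi=1$ if the spectra are both constant, as in state feedback, or are constant multiples of each other. Theorem 3 below implies that $\chi$ is always finite.

### 3.1 Upper Bound

Let $Q_0$ be a good nominal design and $Q_1$ a good robust design. If a noncausal $\tilde Q$ is good for both purposes, then
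$$
Q_0-Q_1=(Q_0-\tilde Q)+(\tilde Q-Q_1)
$$
splits the difference into a part that noise hardly excites and a part that attacks hardly excite. The task is to make this splitting causal.

**Lemma 1.** Let $h,\gamma>0$. Suppose $W\in H^\infty$ satisfies $W=W_0+W_1$, where $W_0,W_1\in L^\infty$, $\|W_0V_0\|_2\le h$ and $\|W_1V_1\|_\infty\le\gamma$. Then some $Y\in H^\infty$ satisfies
$$
\|(W-Y)V_0\|_2\le114\,\chi h,\qquad \|YV_1\|_\infty\le322\,\chi\gamma .
$$

The difficulty is that the adversary can concentrate its power in any band and any direction, so no single value of $s$ describes it. The proof cuts a dual certificate into causal pieces of dyadic size and applies a different filter to each. The cuts act on the output side of $W$ and the filters on its input side, so the two never need to commute. See Appendix A.

**Theorem 1.** Let Assumption 1 hold. Suppose that $h>\sqrt{\mathrm{NC}^\star}$, that $\gamma>\gamma_\star$, and that some $\tilde Q\in L^\infty$ satisfies $\|T_0(\tilde Q)\|_2\le h$ and $\|T_1(\tilde Q)\|_\infty\le\gamma$. Then a finite-dimensional stabilizing LTI controller achieves
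$$
\|T_0\|_2\le 230\,\chi h,\qquad\|T_1\|_\infty\le645\,\chi\gamma .
$$
Consequently, for every $\varepsilon>0$,
$$
\underline{\mathrm{AC}}_\varepsilon\le\mathrm{AC}^\star_\varepsilon\le C\chi^2\,\underline{\mathrm{AC}}_\varepsilon .
$$

The numerical constants are large, and we have not optimized them. Poor controllability can increase the three costs in (3), but it cannot increase this bound on the remaining gap, since $\chi$ involves neither the actuators nor the objective. The theorem also indicates how much robustness to request. By (2), any LTI minimizer of $\mathrm{AC}_\varepsilon$ with $\varepsilon=h^2/\gamma^2$ meets both specifications up to a factor $O(\chi)$.

### 3.2 Lower Bound

By (5), a large $\chi$ is witnessed by two test functions that are normalized in $L^2$. To obstruct a mixed specification, we need witnesses that are also controlled in $L^\infty$ and $L^1$.

**Lemma 2.** Let $R\in L^\infty$ have real Fourier coefficients and $\sigma=\operatorname{dist}_\infty(R,H^\infty)>0$. There are a row polynomial $d$ and a column polynomial $f$, with real coefficients and $f(0)=0$, such that
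$$
\|d\|_2\le1,\qquad\|f\|_2\le1,\qquad\|d\|_\infty\|f\|_1\le1,\qquad\Big|\int dRf\Big|\ge c\,\sigma .
$$

We use $d$ to define a prediction task and $f$ to define an attack on it.

**Theorem 2.** Let $\Phi_0,\Phi_1\succ0$ be real rational spectra with $\chi>1$. There are a budget $\varepsilon>0$ and a stable plant with these sensor spectra, scalar $u$ and $z$, and Gaussian noise, such that Assumption 1 holds and
$$
\mathrm{NC}^\star\le1,\qquad\mathrm{RC}^\star_\varepsilon\le1,\qquad\mathrm{SC}_\varepsilon=0 .
$$
Every causal controller $K$ for this plant, including nonlinear and time-varying ones, satisfies
$$
\mathrm{AC}_\varepsilon(K)\ge c\,(\chi^2-1).
$$

By Theorem 1, this plant has $\underline{\mathrm{AC}}_\varepsilon>0$. Since $\max\{1,c(\chi^2-1)\}$ is of order $\chi^2$, the two theorems and (3) give the following.

**Corollary 1.** Fix real rational spectra $\Phi_0,\Phi_1\succ0$. Then
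$$
c\,\chi^2\le\sup\ \mathrm{AC}^\star_\varepsilon\big/\underline{\mathrm{AC}}_\varepsilon\le C\chi^2 ,
$$
where the supremum is over all budgets and all plants with these sensor spectra that satisfy Assumption 1 and have $\underline{\mathrm{AC}}_\varepsilon>0$.

The lower bound concerns the worst plant with the given spectra. A particular plant may have a smaller gap.

## 4 Performance-Robustness Tradeoff Bounds: Scalar Spectral Ratio

We next read $\chi$ from a magnitude plot. For a bounded real-valued function $b$ on $\mathbb T$ and $\zeta\in\mathbb D$, define
$$
\mathcal P[b](\zeta)=\int b(\lambda)\frac{1-|\zeta|^2}{|\lambda-\zeta|^2},\qquad
\|b\|_*=\sup_{\zeta\in\mathbb D}\ \min_{a\in\mathbb R}\ \mathcal P\big[|b-a|\big](\zeta).
$$
The Poisson kernel is a window centered at frequency $\arg\zeta$, with width about $1-|\zeta|$. Thus the seminorm $\|b\|_*$ is the largest mean deviation of $b$ from its median over all such windows.

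### 4.1 A Bode-Type Integral

**Theorem 3.** Suppose that $r\Phi_1\preceq\Phi_0\preceq\kappa^2r\Phi_1$ on $\mathbb T$, for a scalar real rational spectrum $r>0$ and a constant $\kappa\ge1$. Let $\beta=\|\tfrac12\log r\|_*$. Then
$$
\frac{e^{\beta}}{\kappa\,(8\beta+20)}\le\chi\le C\kappa\,(1+\beta)^2e^{\beta}.
$$

With one sensor, we may always take $r=\Phi_0/\Phi_1$ and $\kappa=1$. The exponent $\beta$ responds to the steepness of the ratio, and it can stay bounded as the dynamic range grows. Let $\mathsf G=0.9159\ldots$ be Catalan's constant.

**Proposition 1.** If $g$ is a scalar rational function of degree at most $n$, with no zeros or poles on $\mathbb T$, then $\|\log|g|\|_*\le4\mathsf Gn/\pi$. This value is approached by $g=\big(\frac{1+\rho\lambda}{1-\rho\lambda}\big)^n$ as $\rho\uparrow1$.

Consider a plant with $n$ states and one sensor. The rows $P_0$ and $P_1$ have a common denominator and numerators of degree at most $n$, so $V_0/V_1$ has degree at most $n$. Hence $\chi\lesssim(1+n)^2(3.21)^n$ under Assumption 1, however ill-conditioned the plant is.

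### 4.2 Colored Noise

Let $g$ be a scalar real rational unit. Call a plant *$g$-colored* if it satisfies Assumption 1 and the disturbances act on it only through $gw+\delta$. It may have any number of states, sensors and actuators. For these plants the static cost can be removed from the bounds.

**Corollary 2.** Let $\mathcal S(g)$ be the supremum of $\mathrm{AC}^\star_\varepsilon/(\mathrm{NC}^\star+\mathrm{RC}^\star_\varepsilon)$ over all budgets and all $g$-colored plants with nonzero denominator. With $\beta=\|\log|g|\|_*$,
$$
c\,(1+\beta)^{-2}e^{2\beta}\le\mathcal S(g)\le C(1+\beta)^4e^{2\beta}.
$$
In particular, the supremum of $\mathcal S(g)$ over filters of degree at most $n$ is $e^{8\mathsf Gn/\pi}=(10.30\ldots)^n$, up to factors polynomial in $n$.

For white noise the bound is an absolute constant, in agreement with Kaftal et al. (1992). Asymptotically, each additional order of roll-off in the noise multiplies the worst tradeoff by about ten.

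## 5 Examples

In both examples $\varepsilon=1$ and $u=Qy$.

**A Steep Crossover.** Let $y=V_0w+V_1\delta$ and $z=V_0w-u$, where $V_0=(1-\rho\lambda)^{-n}$, $V_1=(1+\rho\lambda)^{-n}$ and $0<\rho<1$. The choices $Q=1$ and $Q=0$ give $\mathrm{NC}^\star=\mathrm{RC}^\star_1=0$. The ideal filter that passes $\{\operatorname{Re}\lambda>0\}$ gives $\mathrm{SC}_1\le2(1+\rho^2)^{-n}$. Yet evaluating $T_0$ and $T_1$ at $\lambda=0$ shows that every $Q\in RH^\infty$ has
$$
\mathrm{AC}_1\ge|1-Q(0)|^2+|Q(0)|^2\ge\tfrac12 .
$$
Causality alone creates a gap that is exponential in $n$.

**A Fast but Fragile Sensor.** Let $x_{t+1}=w^1_t$ and $z_t=w_t^1-u_t$, with measurements
$$
y^1_t=x_t+\tau(w^2_t+\delta^1_t),\qquad y^2_t=w^1_t+\delta^2_t ,\qquad \tau>0.
$$
The choices $u=y^2$ and $u=0$ give $\mathrm{NC}^\star=\mathrm{RC}^\star_1=0$, and the noncausal rule $u_t=y^1_{t+1}$ gives $\mathrm{SC}_1\le2\tau^2$. A stable LTI controller with instantaneous gain $k$ on $y^2$ pays at least $(1-k)^2+k^2\ge\frac12$. Theorem 1 therefore forces $\chi\ge c/\tau$. With two sensors, $\chi$ admits no bound in terms of the order alone.

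## 6 Conclusion

Under Assumption 1, the two separate optimal costs and a frequency-by-frequency tradeoff determine the optimal adversarial cost up to a factor of order $\chi^2$. This factor is sharp in the worst case for each pair of sensor spectra, and a Bode-type integral gives its exponent when their ratio is scalar. It remains open to obtain constants small enough for numerical design, and to find a comparable integral formula for general matrix spectra.

## Appendix A: Proofs for Section 3

We use three standard facts about matrix functions (Rosenblum and Rovnyak, 1985; Peller, 2003).

**(F1) Factorization.** If $\Omega\in L^\infty$ is uniformly positive definite, then $\Omega=VV^*=\tilde V^*\tilde V$ for some units $V,\tilde V$. These can be taken real rational if $\Omega$ is, and polynomial if $\Omega$ is a trigonometric polynomial.

**(F2) Duality.** Under the pairing $\int\operatorname{tr}(XZ)$, the annihilator of $\lambda H^\infty\subset L^1$ is $H^\infty$. Hence $\operatorname{dist}_1(Z,\lambda H^\infty)$ is the norm of $Z$ as a functional on $H^\infty$. Likewise, $\operatorname{dist}_\infty(X,H^\infty)$ is the norm of $X$ as a functional on $(\lambda H^\infty,\|\cdot\|_1)$, and this distance is attained.

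**(F3) Nehari–Page theorem.** We have $\operatorname{dist}_\infty(R,H^\infty)=\sup|\int dRf|$, over rows $d\in H^2$ and columns $f\in\lambda H^2$ of unit norm.

Recall also that Fejér means do not increase the norms $\|\cdot\|_p$, that they converge in $L^2$, and that they converge uniformly for continuous functions.

### A.1 A Causal Partition of Unity

**Lemma 3.** Let $Z_0,Z_1\in L^\infty$ have $q$ columns, and put $Z^{(k)}=\begin{bmatrix}Z_0\\2^{-k}Z_1\end{bmatrix}$ for $k\in\mathbb Z$. There are $q\times q$ functions $\theta_k\in H^\infty$, equal to zero for large $k$, and numbers $\mu_k\ge0$ such that

(a) $\|Z^{(k)}\theta_k\|_\infty\le5\cdot2^k$ and $\|Z^{(k)}\theta_k\|_1\le7\cdot2^k\mu_k$;

(b) $\sum_k4^k\mu_k\le23\,(\|Z_0\|_2^2+\|Z_1\|_1)$;

(c) $Z_0=\sum_kZ_0\theta_k$, with absolute convergence in $L^\infty$.

If $q=1$ and $Z_0,Z_1$ have real Fourier coefficients, then so do the $\theta_k$.

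*Proof:* Define
$$
\Omega_k=4^{-k}Z^{(k)*}Z^{(k)}=4^{-k}Z_0^*Z_0+16^{-k}Z_1^*Z_1,\qquad\ell_k=\int\operatorname{tr}\log_+\Omega_k,\qquad\mu_k=\ell_{k-1}.
$$
Since $\Omega_{k-1}\succeq4\Omega_k$, we have $\ell_k\le\mu_k$. Let $\hat\Omega_k$ be obtained from $\Omega_k$ by raising every eigenvalue below one to one. By (F1), there is a unit $\eta_k$ with $\eta_k^*\hat\Omega_k\eta_k=I$. Multiplying on the right by a constant unitary matrix, we arrange that $\eta_k(0)\succ0$. For large $k$ we have $\hat\Omega_k=I$ and take $\eta_k=I$. Then
$$
\|\eta_k\|_\infty\le1,\qquad\|Z^{(k)}\eta_k\|_\infty\le2^k,\qquad\|Z^{(k)}\eta_{k-1}\|_\infty\le2^{k-1}.\tag{6}
$$
As $\det\eta_k$ is a unit, $\log\det\eta_k(0)=\int\log|\det\eta_k|=-\ell_k/2$. Using $1-x\le-\log x$, we obtain
$$
\|I-\eta_k\|_2^2=q-2\operatorname{tr}\eta_k(0)+\|\eta_k\|_2^2\le2\operatorname{tr}(I-\eta_k(0))\le\ell_k .\tag{7}
$$
Set
$$
\xi_k=\eta_k(2I-\eta_k)=I-(I-\eta_k)^2,\qquad\theta_k=\xi_k-\xi_{k-1}.
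$$
By (6), $\|Z^{(k)}\theta_k\|_\infty\le3(2^k+2^{k-1})\le5\cdot2^k$. By (7), $\|\theta_k\|_1\le\ell_k+\ell_{k-1}\le2\mu_k$.

At each point of $\mathbb T$, let $\Pi$ project onto the left singular vectors of $Z^{(k)}$ with singular value above $2^k$. Its rank is at most the number of eigenvalues of $\Omega_{k-1}$ above $4$, and hence at most $\operatorname{tr}\log_+\Omega_{k-1}$. Therefore
$$
\|Z^{(k)}\theta_k\|_1\le\|\Pi Z^{(k)}\theta_k\|_1+\|(I-\Pi)Z^{(k)}\|_\infty\|\theta_k\|_1\le5\cdot2^k\mu_k+2\cdot2^k\mu_k .
$$
This proves (a).

For (b), let $n(\Omega,t)$ count the eigenvalues of $\Omega$ above $t$. Weyl's inequality gives
$$
n(\Omega_k,t)\le n(Z_0^*Z_0,4^kt/2)+n(Z_1^*Z_1,16^kt/2).
$$
Integrating against $dt/t$ over $[1,\infty)$ yields, in terms of singular values,
$$
\operatorname{tr}\log_+\Omega_k\le\sum_i\log_+\frac{2\sigma_i(Z_0)^2}{4^k}+2\sum_i\log_+\frac{\sqrt2\,\sigma_i(Z_1)}{4^k}.
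$$
Since $\log x\le\sqrt x$, every $a\ge0$ satisfies
$$
\sum_k4^k\log_+(a/4^k)\le\sqrt a\sum_{2^k<\sqrt a}2^k\le2a .
$$
Thus $\sum_k4^k\mu_k=4\sum_k4^k\ell_k\le16\|Z_0\|_2^2+16\sqrt2\,\|Z_1\|_1$, which proves (b).

For (c), note that $\sum_{k>j}\theta_k=I-\xi_j$ and that $\|Z_0\xi_j\|_\infty\le3\cdot2^j\to0$ as $j\to-\infty$. Absolute convergence follows from (a).

Finally, if $q=1$ and the data have real coefficients, then $\hat\Omega_k$ is an even function of frequency. The unit $\eta_k$ with $\eta_k(0)>0$ is unique, so it has real coefficients. ∎

### A.2 Proof of Lemma 1

*Proof:* Rescaling $V_1$ does not change $\chi$, so assume $\gamma=1$. Let $Z_0,Z_1\in L^\infty$ have the size of $W^\top$ and satisfy
$$
V_0Z_0-V_1Z_1\in\lambda H^\infty.\tag{8}
$$
We first bound $\Lambda=\int\operatorname{tr}(WV_0Z_0)$.

Take $\theta_k$ and $\mu_k$ from Lemma 3. Let $\phi_k$ attain $\chi(2^k)$, and put
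$$
J_k=N_{2^k}^{-1}\begin{bmatrix}(I-\phi_k)V_0&\ 2^k\phi_kV_1\end{bmatrix}.
$$
Definition 1 gives $\|J_k\|_\infty\le\chi$. Moreover,
$$
N_{2^k}J_kZ^{(k)}=V_0Z_0-\phi_k(V_0Z_0-V_1Z_1).
$$
By (8), the function $W\phi_k(V_0Z_0-V_1Z_1)\theta_k$ lies in $\lambda H^\infty$ and has mean zero. Hence Lemma 3(c) gives
$$
\Lambda=\sum_k\int\operatorname{tr}\big(WN_{2^k}\,J_k\,Z^{(k)}\theta_k\big).\tag{9}
$$

Since $\mathcal E_s^\circ\preceq\Phi_0$ and $\mathcal E_s^\circ\preceq s^2\Phi_1$, we can write $N_{2^k}=V_0a_k=2^kV_1b_k$ with $\|a_k\|_\infty,\|b_k\|_\infty\le1$. Putting $E=W_0V_0$, we have
$$
WN_{2^k}=Ea_k+2^kW_1V_1b_k .
$$
Let $E_k$ be obtained from $E$ by setting, pointwise, every singular value at most $2^k$ to zero. Then $\|WN_{2^k}-E_ka_k\|_\infty\le2^{k+1}$, and
$$
\sum_k2^k\|E_k\|_1=\int\sum_i\sigma_i(E)\sum_{2^k<\sigma_i(E)}2^k\le2h^2 .
$$
Apply Hölder's inequality to the two parts of each term in (9). Lemma 3(a) and (b) give
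$$
|\Lambda|\le\chi\sum_k\big(14\cdot4^k\mu_k+5\cdot2^k\|E_k\|_1\big)\le\chi\big(322\|Z_0\|_2^2+322\|Z_1\|_1+10h^2\big).
$$
Replace $(Z_0,Z_1)$ by $(tZ_0,tZ_1)$, divide by $t$, and minimize over $t>0$. Since $2\sqrt{3220}<114$,
$$
|\Lambda|\le114\,\chi h\|Z_0\|_2+322\,\chi\|Z_1\|_1 .\tag{10}
$$

Now let $\mathcal B=\{YV_0:\ Y\in H^\infty,\ \|YV_1\|_\infty\le322\chi\}$. This is a bounded, closed and convex subset of $L^2$. By (F2), its support function at $Z_0\in L^\infty$ is
$$
\sup_{B\in\mathcal B}\operatorname{Re}\int\operatorname{tr}(BZ_0)=322\chi\operatorname{dist}_1(V_1^{-1}V_0Z_0,\lambda H^\infty)=322\chi\inf\|Z_1\|_1,
$$
where the infimum is over all $Z_1$ satisfying (8). By (10),
$$
\operatorname{Re}\int\operatorname{tr}(WV_0Z_0)-\sup_{B\in\mathcal B}\operatorname{Re}\int\operatorname{tr}(BZ_0)\le114\,\chi h\|Z_0\|_2 .
$$
By continuity, this holds for all $Z_0\in L^2$. The supremum of the left side over $\|Z_0\|_2\le1$ is the distance from $WV_0$ to $\mathcal B$. The nearest point of $\mathcal B$ provides $Y$. ∎

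### A.3 Proof of Theorem 1

*Proof:* Choose $Q_0,Q_1\in RH^\infty$ with $\|T_0(Q_0)\|_2\le h$ and $\|T_1(Q_1)\|_\infty\le\gamma$. Let $U_o$ be a real rational unit with $U_o^*U_o=U^*U$. For every $X$, the functions $UXP_i$ and $U_oXV_i$ have the same nonzero singular values at each point. Set
$$
W=U_o(Q_0-Q_1),\qquad W_0=U_o(Q_0-\tilde Q),\qquad W_1=U_o(\tilde Q-Q_1).
$$
Then $\|W_0V_0\|_2\le2h$ and $\|W_1V_1\|_\infty\le2\gamma$. Lemma 1 gives $Y\in H^\infty$ with $\|(W-Y)V_0\|_2\le228\chi h$ and $\|YV_1\|_\infty\le644\chi\gamma$.

Both bounds persist if we replace the Taylor coefficients of $Y$ by their real parts, because the norms are convex and $W,V_0,V_1$ have real coefficients. Next replace $YV_1$ by a Fejér mean of high order. This makes $Y$ real rational, preserves the second bound, and raises the first to at most $229\chi h$.

Let $Q=Q_1+U_o^{-1}Y=Q_0-U_o^{-1}(W-Y)$, which lies in $RH^\infty$. The two expressions give $\|T_1(Q)\|_\infty\le\gamma+644\chi\gamma$ and $\|T_0(Q)\|_2\le h+229\chi h$. Since $\chi\ge1$, the first claim follows.

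For the second claim, the hypotheses hold whenever $h^2=\varepsilon\gamma^2>\underline{\mathrm{AC}}_\varepsilon$. Apply (2) and let $h^2$ decrease to $\underline{\mathrm{AC}}_\varepsilon$. The lower bound is (3). ∎

### A.4 Proof of Lemma 2

*Proof:* The bilinear form in (F3) has a real matrix. Hence there are real polynomials $d,f$ of unit $L^2$ norm with $f(0)=0$ and $|\int dRf|\ge\sigma/2$. Subtracting an element of $H^\infty$ from $R$ does not change the form, so we may assume $\|R\|_\infty=\sigma$.

Apply Lemma 3 to the single column $Z_0=\begin{bmatrix}d^\top\\f\end{bmatrix}$, with $Z_1=0$, and put $d_k=d\theta_k$ and $f_k=f\theta_k$. Both have $L^\infty$ norm at most $5\cdot2^k$ and $L^1$ norm at most $7\cdot2^k\mu_k$, and $\sum_k4^k\mu_k\le46$. In the absolutely convergent expansion
$$
\int dRf=\sum_{j,k}\int d_jRf_k ,
$$
consider the terms with $|j-k|>14$. Bound the factor with the smaller index in $L^\infty$ and the other in $L^1$. These terms contribute at most $2\cdot35\cdot46\cdot2^{-14}\sigma<\sigma/4$. Therefore
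$$
\sum_{|j-k|\le14}\Big|\int d_jRf_k\Big|\ge\sigma/4 .
$$
Let $m_{jk}=\max\{\|d_j\|_2\|f_k\|_2,\ \|d_j\|_\infty\|f_k\|_1\}$. Using $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$, we have $m_{jk}\lesssim4^j\mu_j+4^k\mu_k$ whenever $|j-k|\le14$. Thus $\sum_{|j-k|\le14}m_{jk}\lesssim1$, and some pair with $m_{jk}>0$ satisfies $|\int d_jRf_k|\ge c\,\sigma m_{jk}$.

The functions $d_j/\|d_j\|_2$ and $f_k\|d_j\|_2/m_{jk}$ satisfy the required inequalities. Their Fejér means of high order are polynomials that do so with $c/2$ in place of $c$. ∎

### A.5 Proof of Theorem 2

*Proof:* **The plant.** By (5), choose $s$ with $\sigma=\operatorname{dist}_\infty(R_s,H^\infty)\ge\frac12\sqrt{\chi^2-1}$. Take $d,f$ from Lemma 2 and set
$$
\varepsilon=s^2\|f\|_1^2,\qquad X^\circ=dN_s^{-1}\phi_s^\circ .
$$
Then $X^\circ M_s=dR_s$. The identity $\mathcal E_s(\phi_s^\circ)=N_sN_s^*$ gives, pointwise,
$$
\|(X^\circ-dN_s^{-1})V_0\|^2+s^2\|X^\circ V_1\|^2=\|d\|^2 .
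$$
Let $X=\sum_{|j|\le m}X_j\lambda^j$ have real coefficients and be uniformly close enough to $X^\circ/2$ that
$$
\|(X-\tfrac12dN_s^{-1})V_0\|_2\le1,\qquad\varepsilon\|XV_1\|_\infty^2\le1,\qquad\Big|\int XM_sf\Big|\ge c\sigma/4 .\tag{11}
$$
Let $w=(w',w'')$ be standard Gaussian, with both blocks of the same dimension as $y$. Define the stable plant
$$
y=V_0w'+V_1\delta,\qquad z=\lambda^m(Xy-u).
$$
The block $w''$ does not enter the plant and only supplies the adversary with randomness. With $F=0$ and $L=0$, Assumption 1 holds and the sensor spectra are $\Phi_0,\Phi_1$. The maps from $w'$ and $\delta$ to $z$ are $\lambda^m(X-Q)V_0$ and $\lambda^m(X-Q)V_1$. The choices $Q=\frac12dN_s^{-1}$, $Q=0$ and $Q=X$ show, respectively, that $\mathrm{NC}^\star\le1$, $\mathrm{RC}^\star_\varepsilon\le1$ and $\mathrm{SC}_\varepsilon=0$.

**The attack.** Put $Z_0=V_0^*M_s^{-*}f$ and $Z_1=s^2V_1^*M_s^{-*}f$. Then
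$$
V_0Z_0+V_1Z_1=M_sf,\qquad\|Z_0\|^2+s^{-2}\|Z_1\|^2=\|f\|^2 ,
$$
so $\|Z_0\|_2\le1$ and $\|Z_1\|_1\le\sqrt\varepsilon$. Let $\Psi=\sqrt\varepsilon\,Z_1Z_1^*/\|Z_1\|$, with $\Psi=0$ where $Z_1=0$. This function is continuous and satisfies $\int\operatorname{tr}\Psi\le\varepsilon$. Add a small multiple of $I$ to a Fejér mean of $\Psi$ and factor the result by (F1). This gives a real matrix polynomial $\Delta$ with
$$
20\,\Delta\Delta^*\succeq\Psi,\qquad\|\Delta\|_2^2\le\varepsilon/10 .
$$
By Cauchy–Schwarz, every row $\alpha\in L^2$ satisfies
$$
\int|\alpha Z_1|\le\|Z_1\|_1^{1/2}\Big(\varepsilon^{-1/2}\int\alpha\Psi\alpha^*\Big)^{1/2}\le\sqrt{20}\,\|\alpha\Delta\|_2 .
$$
Let $S=\begin{bmatrix}V_0&V_1\Delta\end{bmatrix}$. For $Q\in H^2$ we have $\int QM_sf=0$, and so
$$
\Big|\int XM_sf\Big|=\Big|\int(X-Q)(V_0Z_0+V_1Z_1)\Big|\le\sqrt{21}\,\|(X-Q)S\|_2 .
$$
By (11), the number $v_\infty=\inf_{Q\in H^2}\|(X-Q)S\|_2^2$ satisfies $\sigma^2\lesssim v_\infty$.

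**Arbitrary controllers.** First ignore the budget and let $\delta=\Delta w''$. Then $y=Sw$ is Gaussian and does not depend on the controller. Given $y_{0:t}$, the variable $(Xy)_t$ is Gaussian with variance
$$
v_t=\min_{\deg Q\le t}\big\|[(X-Q)S]_{\le t}\big\|_2^2 ,
$$
where $[\cdot]_{\le t}$ discards Fourier coefficients of index above $t$. The minimizers $Q_t$ are bounded in $H^2$, because
$$
\|[Q_tV_0]_{\le t}\|_2\le2\|XS\|_2,\qquad Q_t=\big[[Q_tV_0]_{\le t}V_0^{-1}\big]_{\le t}.
$$
Passing to a weak limit along a subsequence and applying Fatou's lemma to the Fourier coefficients gives $\liminf v_t\ge v_\infty$.

Any causal controller makes $u_t$ a function of $y_{0:t}$. Since $z_{t+m}=(Xy)_t-u_t$,
$$
\mathbb P\big(|z_{t+m}|\ge\sqrt{v_t}/2\big)\ge\mathbb P\big(|\mathcal N(0,1)|\ge\tfrac12\big)>0.6 .
$$
On horizon $T$, let the adversary follow the same rule until its next move would exceed the budget, and play zero from then on. This attack is admissible. By Markov's inequality, it differs from the unconstrained attack before time $T$ with probability at most $0.1$. Hence $\mathbb E z_{t+m}^2\ge v_t/8$ for $t+m<T$. It follows that $\mathrm{AC}_\varepsilon(K)\ge v_\infty/8\ge c(\chi^2-1)$. ∎

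## Appendix B: Proofs for Section 4

Let $d\nu=\log(1/|\zeta|)\,d\mathrm{Area}(\zeta)$ on $\mathbb D$. For a bounded real-valued $b$ and a nonzero polynomial $f$, we use the estimates
$$
\iint|f|\,|\nabla\mathcal P[b]|^2\,d\nu\lesssim\|b\|_*^2\|f\|_1,\qquad\iint\frac{|f'|^2}{|f|}\,d\nu\lesssim\|f\|_1 .\tag{12}
$$
The seminorm $\|\cdot\|_*$ is equivalent to the BMO seminorm, so the first estimate is the Carleson measure characterization of BMO combined with Carleson's embedding theorem (Garnett, 2007, Chapters II and VI). The second is Green's formula for $|f|$.

### B.1 Proof of Theorem 3

*Proof:* **Reduction to scalars.** Replacing $\Phi_0$ by $r\Phi_1$ decreases each $\mathcal E_s(\phi)$ by a factor of at most $\kappa^2$ in the semidefinite order, and likewise their minimum $\mathcal E_s^\circ$. It therefore changes $\chi$ by a factor of at most $\kappa$. Conjugating by $V_1$ reduces the pair $(r\Phi_1,\Phi_1)$ to $(rI,I)$. This pair has the same price as the scalar pair $(r,1)$: use filters $\phi I$ in one direction, and the $(1,1)$ entry of a filter in the other.

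For the scalar pair, write $b=\frac12\log r$ and $v=b-\log s$. Then
$$
\mathcal E_s(\phi)/\mathcal E_s^\circ=|1-\phi|^2(1+e^{2v})+|\phi|^2(1+e^{-2v}).\tag{13}
$$

**Upper bound.** Fix $s$, and let $\mathbf 1$ be the indicator of $\{v>0\}$. Let $p$ be analytic with $\operatorname{Re}p=\mathcal P[|v|]$, so that $e^p$ is a unit, and put $\Theta=\operatorname{dist}_\infty(e^p\mathbf 1,H^\infty)$. Some $\phi\in H^\infty$ satisfies $|\phi-\mathbf 1|\le\Theta e^{-|v|}$, so (13) gives $\chi(s)\le2(1+\Theta)$. By (F2), it suffices to bound $|\int fe^p\mathbf 1|$ for polynomials $f$ with $f(0)=0$ and $\|f\|_1=1$.

Let $\psi=\mathcal P[2\cdot\mathbf 1-1]$ and $\tau=1/(2+\beta)$. Fix a smooth function $\vartheta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and put $\varphi=\vartheta(\psi/\tau)$. Then $\varphi$ has boundary values $\mathbf 1$, and its derivatives vanish outside $\{|\psi|\le\tau\}$. Since $\psi$ is harmonic, the gradient and Laplacian of $\varphi$ satisfy
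$$
|\nabla\varphi|\lesssim|\nabla\psi|/\tau,\qquad|\nabla^2\varphi|\lesssim|\nabla\psi|^2/\tau^2 .
$$

Suppose $|\psi(\zeta)|\le\tau$, so that zero is nearly a median of $v$ in the window at $\zeta$. Choose $a$ with $\mathcal P[|v-a|](\zeta)\le\beta$. Since $|v|=(2\cdot\mathbf 1-1)\big((v-a)+a\big)$, we have
$$
\operatorname{Re}p(\zeta)\le\beta+\tau|a|,\qquad|a|\le\operatorname{Re}p(\zeta)+\beta .
$$
Hence $\operatorname{Re}p(\zeta)\le\beta(1+\tau)/(1-\tau)\le\beta+2$.

Apply Green's formula to $fe^p\varphi$, which vanishes at the origin, on discs of radius increasing to one. As $fe^p$ is analytic, every term of the Laplacian contains a derivative of $\varphi$. Therefore
$$
\Big|\int fe^p\mathbf 1\Big|\lesssim e^{\beta}\iint\Big(\tau^{-2}|f||\nabla\psi|^2+\tau^{-1}|\nabla\psi|\big(|f'|+|f||p'|\big)\Big)d\nu .
$$
Here $|p'|=|\nabla\mathcal P[|v|]|$ and $\||v|\|_*\le\|v\|_*=\beta$, while $\|2\cdot\mathbf 1-1\|_*\le1$. Cauchy–Schwarz and (12) bound the right side by
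$$
Ce^\beta\big(\tau^{-2}+\tau^{-1}(1+\beta)\big)\lesssim(1+\beta)^2e^\beta .
$$

**Lower bound.** For $j\in\mathbb Z$, let $\phi_j$ attain $\chi(e^j)$. By (13), $|1-\phi_j|\le\chi e^{j-b}$ and $|\phi_j|\le\chi e^{b-j}$. Hence
$$
|\phi_j-\phi_{j+1}|\le4\chi e^{-|b-j|},\qquad\sum_j(\phi_j-\phi_{j+1})=1,
$$
with uniform convergence. Fix $\zeta\in\mathbb D$ and let $\beta_\zeta=\min_a\mathcal P[|b-a|](\zeta)$. Then
$$
\mathcal P[|b-j|](\zeta)\ge\max\{\beta_\zeta,\ |j-\mathcal P[b](\zeta)|\}.
$$
Subharmonicity of $\log|\phi_j-\phi_{j+1}|$ now gives
$$
1\le4\chi\sum_je^{-\max\{\beta_\zeta,\,|j-\mathcal P[b](\zeta)|\}}\le4\chi\,(2\beta_\zeta+5)\,e^{-\beta_\zeta}.
$$
For the last step, at most $2\beta_\zeta+1$ integers lie within $\beta_\zeta$ of $\mathcal P[b](\zeta)$, and each remaining tail sums to less than $2e^{-\beta_\zeta}$. Let $\beta_\zeta$ tend to $\beta$. ∎

### B.2 Proof of Proposition 1

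*Proof:* Reflecting zeros and poles across $\mathbb T$ changes $\log|g|$ only by a constant. Up to a constant, $\log|g|$ is therefore a sum of $n$ terms $\log|f|$, where
$$
f=\frac{1-\alpha\lambda}{1-\alpha'\lambda},\qquad|\alpha|,|\alpha'|<1 .
$$
It suffices to treat one term. The image of $\overline{\mathbb D}$ under $f$ is a disc or a point that avoids the origin. After a rotation, $\log f$ thus takes values in the strip $\{x+iy:|y|<\pi/2\}$.

Let $\mathcal U$ be the Poisson integral in this strip of the boundary data $|x|$. Then
$$
\mathcal U(x+iy)=\int_{\mathbb R}|x+t|\,k_y(t)\,dt,
$$
where $k_y=k_{-y}$ is an even probability density and $k_0(t)=1/(\pi\cosh t)$. Hence $\mathcal U\ge|x|$, and $\mathcal U$ is convex in $x$. Being harmonic, it is concave in $y$. It is also even in $y$, so
$$
\mathcal U(iy)\le\mathcal U(0)=\int_{\mathbb R}\frac{|t|\,dt}{\pi\cosh t}=\frac{4\mathsf G}\pi .
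$$
For $\zeta\in\mathbb D$ and $a=\log|f(\zeta)|$, it follows that
$$
\mathcal P\big[|\log|f|-a|\big](\zeta)\le\mathcal P[\mathcal U(\log f-a)](\zeta)=\mathcal U(i\arg f(\zeta))\le4\mathsf G/\pi .
$$

For the stated example, $\log|g(-\lambda)|=-\log|g(\lambda)|$, so zero is a median in the window at $\zeta=0$. On $\mathbb T$, the function $\log\big|\frac{1+\lambda}{1-\lambda}\big|$ has density $k_0$. Fatou's lemma gives $\liminf_{\rho\uparrow1}\int|\log|g||\ge4\mathsf Gn/\pi$. ∎

### B.3 Proof of Corollary 2

*Proof:* A $g$-colored plant has $H_0=gH_1$ and $P_0=gP_1$. Hence $T_0=gT_1$, and Theorem 3 applies with $r=|g|^2$ and $\kappa=1$.

Let $\Pi_U$ and $\Pi_P$ be the pointwise orthogonal projections onto the ranges of $U$ and $P_1^*$. The noncausal parameter $\tilde Q=-(U^*U)^{-1}U^*H_1P_1^*\Phi_1^{-1}$ satisfies
$$
T_1(\tilde Q)=T_1(Q)-\Pi_UT_1(Q)\Pi_P\qquad\text{for every }Q .
$$
Deleting a block of a matrix does not increase its Frobenius norm and at most doubles its spectral norm. Thus $\|T_0(\tilde Q)\|_2^2\le\mathrm{NC}^\star$ and $\|T_1(\tilde Q)\|_\infty\le2\gamma_\star$, so $\mathrm{SC}_\varepsilon\le\mathrm{NC}^\star+4\mathrm{RC}^\star_\varepsilon$. Theorem 1 gives $\mathcal S(g)\lesssim\chi^2$.

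Conversely, $\mathcal S(g)\ge1$ by (3). If $\chi>1$, take the plant of Section A.5 with $V_0=g$ and $V_1=1$, and delete the unused block $w''$. By (2), this changes $\mathrm{AC}^\star_\varepsilon$ by a factor of at most two, and the resulting plant is $g$-colored. Hence $\mathcal S(g)\ge\max\{1,c(\chi^2-1)\}$, and $\mathcal S(g)$ is of order $\chi^2$. Theorem 3 and Proposition 1 complete the proof. ∎
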